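# An Elementary Consistency Proof for Two-Dimensional Functional Principal Component Analysis with a Growing Number of Points per Image

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The functional principal components of images can be estimated by successive least-squares fits, without forming a covariance function. Shi et al. (2022) proposed such an estimator and based its consistency theory on empirical processes. We give a short proof that treats all components at once. It assumes finite second moments, a consistent mean estimator, a simple target eigenvalue, and a number of uniformly sampled or gridded points per image that tends to infinity, however slowly. On a grid, the covariance function must also be continuous. The spline space must approximate the true components, and its cells must be large enough for each image to resolve. For splines, the only probability inequalities used are those of Markov and Bernstein. Under random sampling, the proof also covers manageable classes with a square-integrable envelope. A rank-two example shows that consistency can fail when the number of points per image is fixed.

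**KEYWORDS:** Consistency; Functional data analysis; Least squares; Tensor product B-spline

## 1. Introduction

Functional principal component analysis (FPCA) summarizes a random function by the leading eigenfunctions of its covariance, called the functional principal components (FPCs). These functions also give the best low-dimensional approximation in mean square. They can therefore be estimated either from a covariance estimate or by regression.

The first route has a mature theory. Dauxois et al. (1982) treated fully observed functions. Silverman (1996) proved the consistency of smoothed FPCs from their variational definition. Hall et al. (2006) allowed sparse and noisy observations, and Bourarach et al. (2026) studied minimax estimation from noisy discretized data.

The regression route is harder to analyze, because every subject brings its own unknown scores. Zhang and Wei (2015) estimated FPCs by alternating regressions and noted that a consistency theory for sparse data was lacking. Nie et al. (2022) studied a related estimator for curves; the argument in their preprint uses weighted strong laws and low-rank matrix approximation. Shi et al. (2022) extended the method to images. Their Theorems 1 and 2 state that the first and the subsequent estimated FPCs converge in $L^2$ in probability. They describe their proofs as resting on the empirical process asymptotics of Pollard (1989).

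We prove both conclusions, for the same estimator, in three steps.

1. Minimizing over the scores leaves one orthogonal projection per image. A one-line identity compares this projection with a sum of squared inner products, even when the regression is singular.
2. The loss is then, up to a uniformly small error, a constant minus the sum of the variances explained by the candidate functions.
3. Counting dimensions shows that each estimate explains almost as much variance as its target, or more. Bessel's inequality turns this into convergence.

The argument involves no empirical process indexed by the scores, no chaining, no eigenfunction perturbation expansion, and no induction on the components.

Several ingredients are borrowed. Stock and Watson (2002) compared a concentrated least-squares criterion with a quadratic form in factor models, and Silverman (1996) used a variational comparison for FPCs. The dimension count is that of the Courant–Fischer theorem. Inequality (A.5) below is a form of the curvature bound of Vu and Lei (2013); see also Reiß and Wahl (2020). Comparing discrete and integral norms of splines is standard; see Huang (2003) and Dette and Hu (2026). We prove the versions that we need.

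One limitation should be stated at the outset. Shi et al. place their assumptions (A1)–(A3) and their proofs in a supplement that was not available to us. We therefore state our own conditions and cannot certify that theirs imply ours. In particular, their main text mentions only that the number of images diverges, whereas we also let the number of points per image diverge. We prove that this requirement cannot be dropped, even for bounded polynomial surfaces that lie in the spline space.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. The Appendix contains all proofs.

## 2. Methodology

Let $X_1,\dots,X_n$ be independent copies of a jointly measurable process $X$ on $\mathcal T=[0,1]^2$ with mean $\mu$, and write $\mathbf t=(s,t)$. We observe

$$y_{ij}=X_i(\mathbf t_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N.$$

As in Shi et al. (2022), all images have the same number $N$ of points. Given a mean estimator $\widehat\mu$, put $y^*_{ij}=y_{ij}-\widehat\mu(\mathbf t_{ij})$.

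We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$. Their discrete versions on image $i$ are

$$\langle f,g\rangle_i=\frac1N\sum_{j=1}^N f(\mathbf t_{ij})g(\mathbf t_{ij}),\qquad \|f\|_i^2=\langle f,f\rangle_i .$$

The same notation applies to data vectors such as $y_i^*=(y^*_{ij})_{j\le N}$. After minimization over the scores, the loss is

$$L_n(f_1,\dots,f_k)=\frac1n\sum_{i=1}^n\ \min_{\alpha\in\mathbb R^k}\Big\|y_i^*-\sum_{m=1}^k\alpha_mf_m\Big\|_i^2 .$$

### 2.1. Estimating the First Functional Principal Component

Let $\mathcal F_n$ be a nonrandom set of candidate functions of unit norm. The estimate $\widehat\psi_1$ minimizes $L_n(f)$ over $\mathcal F_n$.

The choice of Shi et al. is a *spline class*: the unit sphere of a space of continuous tensor product splines, of fixed degree $q$ in each variable. The knots divide $\mathcal T$ into rectangular cells. We denote the shortest cell side by $h$, which may depend on $n$.

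### 2.2. Estimating Subsequent Functional Principal Components

The estimate $\widehat\psi_k$ minimizes $L_n(\widehat\psi_1,\dots,\widehat\psi_{k-1},f)$ over the $f\in\mathcal F_n$ orthogonal to the earlier estimates. These two problems are (1) and (3) of Shi et al.

Since a minimum need not be attained, we require only that, for each $k\ge1$ under consideration, $\widehat\psi_k$ is measurable, is feasible, and satisfies

$$L_n(\widehat\psi_1,\dots,\widehat\psi_k)\le L_n(\widehat\psi_1,\dots,\widehat\psi_{k-1},f)+\tau_n \tag{1}$$

for all feasible $f$, where $\tau_n=o_P(1)$. Exact minimizers have $\tau_n=0$.

## 3. Theoretical Properties

Let $X^*=X-\mu$ and $K(\mathbf t,\mathbf t')=E\{X^*(\mathbf t)X^*(\mathbf t')\}$. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $K$, with orthonormal eigenfunctions $\psi_m^0$. An FPC is defined only up to sign, so we measure error by

$$d(f,g)=\min(\|f-g\|,\|f+g\|).$$

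Fix the index $J$ of the component of interest. Limits are taken as $n\to\infty$.

**(C1) Model.** We have $E\|X\|^2<\infty$. The errors are iid from a fixed law with mean zero and variance $\sigma^2<\infty$. The surfaces, the design and the errors are mutually independent. The mean estimator satisfies
$$r_n^2:=\frac1n\sum_{i=1}^n\|\widehat\mu-\mu\|_i^2=o_P(1).$$

**(C2) Approximation.** The set $\mathcal F_n$ contains the unit sphere of a linear space $S_n$ with $\inf_{g\in S_n}\|g-\psi_m^0\|\to0$ for each $m\le J$.

**(C3) Sampling.** We have $N\to\infty$, and one of the following holds.

- **(a)** Within each image the points are iid uniform on $\mathcal T$, and $\mathcal F_n$ is a spline class with $Nh^2/\log(2/h)\to\infty$.
- **(b)** The points are the centers of $N$ equal square pixels, $K$ is continuous, and $\mathcal F_n$ is a spline class with $Nh^2\to\infty$.
- **(c)** The points are as in (a), and $\mathcal F_n=\mathcal F$ is a fixed class with $|f|\le B$ for all $f\in\mathcal F$, where $\|B\|<\infty$. For each $x>0$ there is a finite $V(x)$ such that, for every $N$ and every choice of points, $V(x)$ balls of $\|\cdot\|_i$-radius $x\|B\|_i$ centered in $\mathcal F$ cover $\mathcal F$. For measurability, every member of $\mathcal F$ is a pointwise limit of a sequence from a fixed countable subclass.

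Cases (a) and (b) concern the spline estimator itself. Case (c) is included for comparison with the framework of Pollard (1989), where a manageable class satisfies this covering condition and also $\int_0^1\{\log V(x)\}^{1/2}dx<\infty$.

The images may share their design points. In that case the pointwise sample mean used by Shi et al. has $Er_n^2=O(1/n)$, so it satisfies (C1). For splines, (C2) is necessary for consistency of the first $J$ estimates, because they lie in the spline space. For a fixed spline space, the rate conditions in (C3) reduce to $N\to\infty$.

**Theorem 1.** *Assume (C1)–(C3) with $J=1$, and let $\lambda_1>\lambda_2$. Then $d(\widehat\psi_1,\psi_1^0)\to0$ in probability.*

**Theorem 2.** *Let $J\ge2$. Assume (C1)–(C3), and let $\lambda_{J-1}>\lambda_J>\lambda_{J+1}$. Then $d(\widehat\psi_J,\psi_J^0)\to0$ in probability.*

Without these eigenvalue gaps, $K$ does not determine $\psi_J^0$ up to sign. Ties among the other eigenvalues are allowed. No relation between the growth rates of $n$ and $N$ is needed, nor are fourth moments or independent scores.

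The next result shows that the condition $N\to\infty$ cannot be removed.

**Theorem 3.** *Let $\phi(s,t)=\sqrt5\,(6s^2-6s+1)$ and $X=2\zeta_1+\zeta_2\phi$, where $\zeta_1,\zeta_2$ are independent fair signs. Assume (C1), with bounded errors (possibly zero) and $\widehat\mu=\mu=0$. Let $\mathcal F_n$ contain the unit sphere of $\operatorname{span}\{1,\phi\}$, as every spline class of degree $q\ge2$ does. Fix $N$, and suppose that either*

1. *$N\ge2$, all $nN$ points are iid uniform, and $\mathcal F_n$ satisfies (C3)(a) or (c) with $nN$ in place of $N$; or*
2. *the points form the pixel grid with $N\ge9$, and $\mathcal F_n$ is a fixed spline class.*

*Then $P\{d(\widehat\psi_1,\psi_1^0)\ge c\}\to1$ for some $c>0$.*

## 4. Conclusions and Discussion

Under (C1)–(C3), and for a simple eigenvalue, consistency of the regression estimator comes from two separate averages. Averaging within an image turns sums into integrals. Averaging across images then produces the covariance. The scores are eliminated before either limit is taken, and this is why the proof is short.

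With $N$ fixed, the first average retains an error that biases the criterion. Under random sampling this is an incidental parameter effect in the sense of Neyman and Scott (1948). Any valid consistency theorem for this estimator must therefore let $N$ grow or otherwise exclude the example in Theorem 3. Moment, independence and smoothness conditions do not exclude it.

Like the theorems of Shi et al., our results concern minimizers of the loss. We do not prove that the alternating algorithm finds them, and we do not treat knots chosen by cross-validation.

## Appendix: Proofs

Put $X_i^*=X_i-\mu$ and $u_{ij}=X_i^*(\mathbf t_{ij})+\epsilon_{ij}$. The variance explained by a unit-norm function $f$ is

$$Q(f)=E\langle X^*,f\rangle^2=\sum_l\lambda_l\langle f,\psi_l^0\rangle^2 .$$

The discretization errors of image $i$ are

$$\delta_i=\sup_{f,g\in\mathcal F_n}|\langle f,g\rangle_i-\langle f,g\rangle|,\qquad \gamma_i=\sup_{f\in\mathcal F_n}|\langle u_i,f\rangle_i-\langle X_i^*,f\rangle| .$$

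For each $n$, the joint law of $(\delta_i,\gamma_i,\|u_i\|_i,\|X_i^*\|)$ does not depend on $i$.

**Lemma 1.** *Under (C1) and (C3), $\delta_i+\gamma_i=o_P(1)$, and $\|u_i\|_i^2$ is uniformly integrable as $n$ varies.*

This lemma concerns a single image. For a fixed spline space and random points, its first assertion is the law of large numbers, conditional on $X_i$, for finitely many averages. The general proof is in Section A.3.

### A.1. Reducing the Loss to a Quadratic Form

**Lemma 2.** *Assume (C1) and (C3), and let $c_n=n^{-1}\sum_i\|u_i\|_i^2$. There is $\eta_n=o_P(1)$ such that, for all $k\le J$ and all orthonormal $f_1,\dots,f_k\in\mathcal F_n$,*

$$\Big|L_n(f_1,\dots,f_k)-c_n+\sum_{m\le k}Q(f_m)\Big|\le\eta_n. \tag{A.1}$$

*Proof.* Equip $\mathbb R^N$ with $\langle\cdot,\cdot\rangle_i$. Let $F_i$ map $\alpha\in\mathbb R^k$ to the vector of values of $\sum_m\alpha_mf_m$ on image $i$, and let $P_i$ be the orthogonal projection onto its range. Then $L_n=n^{-1}\sum_i\|(I-P_i)y_i^*\|_i^2$. Replacing $y_i^*$ by $u_i$ changes $\sqrt{L_n}$ by at most $r_n$, so

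$$\Big|L_n-c_n+\frac1n\sum_i\|P_iu_i\|_i^2\Big|\le r_n(2\sqrt{c_n}+r_n).$$

The right side is $o_P(1)$, since $Ec_n$ is bounded by Lemma 1.

Let $z_l$ be the nonzero singular values of $F_i$, with orthonormal left singular vectors $w_l$. Then

$$\|P_iu_i\|_i^2-\sum_{m\le k}\langle u_i,f_m\rangle_i^2=\sum_l(1-z_l^2)\langle u_i,w_l\rangle_i^2. \tag{A.2}$$

Each $z_l^2$ is an eigenvalue of the Gram matrix $(\langle f_m,f_{m'}\rangle_i)$, whose entries are within $\delta_i$ of those of the identity. Hence $|1-z_l^2|\le J\delta_i$. It follows that

$$\Big|\|P_iu_i\|_i^2-\sum_{m\le k}\langle X_i^*,f_m\rangle^2\Big|\le D_i, \tag{A.3}$$

where

$$D_i=\min\Big\{J\delta_i\|u_i\|_i^2+J\gamma_i(2\|X_i^*\|+\gamma_i),\ \ \|u_i\|_i^2+\|X_i^*\|^2\Big\}.$$

The first entry comes from (A.2) and the second from Bessel's inequality. Neither depends on the $f_m$. By Lemma 1, the first is $o_P(1)$ and the second is uniformly integrable, so $ED_i\to0$. This expectation is the same for all $i$, and Markov's inequality gives $n^{-1}\sum_iD_i=o_P(1)$.

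Finally, let $K_n(\mathbf t,\mathbf t')=n^{-1}\sum_iX_i^*(\mathbf t)X_i^*(\mathbf t')$. For $\|f\|=1$, the Cauchy–Schwarz inequality gives

$$\Big|\frac1n\sum_i\langle X_i^*,f\rangle^2-Q(f)\Big|\le\|K_n-K\|_{L^2(\mathcal T^2)}.$$

Split each summand of $K_n$ according to whether $\|X_i^*\|^2\le v$, and bound the variance of the truncated average. This yields

$$E\|K_n-K\|_{L^2(\mathcal T^2)}\le vn^{-1/2}+2E\big[\|X^*\|^2\mathbf 1\{\|X^*\|^2>v\}\big],$$

which tends to zero for $v=n^{1/4}$. Thus (A.1) holds with

$$\eta_n=r_n(2\sqrt{c_n}+r_n)+\frac1n\sum_iD_i+J\|K_n-K\|_{L^2(\mathcal T^2)}.\qquad\square$$

### A.2. Proof of Theorems 1 and 2

By (C2), choose $g_1,\dots,g_J\in S_n$ with $\rho_n^2:=\sum_{m\le J}\|g_m-\psi_m^0\|^2\to0$. Take $n$ large enough that $\rho_n<1$.

Fix $k\le J$. A system of $k-1$ homogeneous linear equations in $k$ unknowns has a unit solution. So there is a unit vector $a\in\mathbb R^k$ such that $g=\sum_{m\le k}a_mg_m$ is orthogonal to $\widehat\psi_1,\dots,\widehat\psi_{k-1}$.

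The function $g^0=\sum_{m\le k}a_m\psi_m^0$ satisfies $\|g^0\|=1$, $Q(g^0)\ge\lambda_k$ and $\|g-g^0\|\le\rho_n$. Therefore $f=g/\|g\|$ is feasible at step $k$ and $\|f-g^0\|\le2\rho_n$, which gives $Q(f)\ge\lambda_k-4\lambda_1\rho_n$.

Insert this $f$ in (1) and apply (A.1) to both sides. The constant $c_n$ and the first $k-1$ components cancel, leaving

$$Q(\widehat\psi_k)\ge\lambda_k-\beta_n\quad(k\le J),\qquad\beta_n=4\lambda_1\rho_n+2\eta_n+\tau_n=o_P(1). \tag{A.4}$$

Put $p_{ml}=\langle\widehat\psi_m,\psi_l^0\rangle^2$. By Bessel's inequality, every row and every column of this array sums to at most one. Let

$$\Delta_k=k-\sum_{m,l\le k}p_{ml}\ge0,\qquad\Delta_0=0.$$

The eigenexpansion of $Q$ gives

$$Q(\widehat\psi_m)\le\sum_{l\le k}\lambda_lp_{ml}+\lambda_{k+1}\Big(1-\sum_{l\le k}p_{ml}\Big).$$

Summing over $m\le k$ and using (A.4), we obtain

$$k\beta_n\ \ge\ \sum_{l\le k}\lambda_l\Big(1-\sum_{m\le k}p_{ml}\Big)-\lambda_{k+1}\Delta_k\ \ge\ (\lambda_k-\lambda_{k+1})\Delta_k. \tag{A.5}$$

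The assumed gaps therefore make $\Delta_{J-1}$ and $\Delta_J$ both $o_P(1)$.

The row bounds give $1-\sum_{l\le J}p_{Jl}\le\Delta_J$. The column bounds give $\sum_{l<J}p_{Jl}\le\Delta_{J-1}$. Hence

$$d(\widehat\psi_J,\psi_J^0)^2=2(1-\sqrt{p_{JJ}})\le2(1-p_{JJ})\le2(\Delta_{J-1}+\Delta_J)=o_P(1).\qquad\square$$

### A.3. Proof of Lemma 1

Averages of nonnegative variables $W_j$ with a common integrable law are uniformly integrable, whatever their dependence. Indeed, the expected excess of such an average over $v$ is at most $E[W_1\mathbf 1\{W_1>v\}]$. Taking $W_j=u_{ij}^2$ proves the second assertion in cases (a) and (c).

For the spline cases, let $C$ denote constants depending only on $q$, and put $p=(q+1)^2$. Assign boundaries so that the cells are disjoint; there are at most $h^{-2}$ of them. On a cell $R$ of area $|R|$, rescale a fixed orthonormal basis of the tensor product polynomials on $[0,1]^2$, and extend it by zero. This gives orthonormal functions $e_{R1},\dots,e_{Rp}$ with

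$$|e_{Rl}|\le C|R|^{-1/2},\qquad|\nabla e_{Rl}|\le Ch^{-1}|R|^{-1/2}\ \text{ on }R,\qquad\sum_{R,l}e_{Rl}^2\le Ch^{-2}. \tag{A.6}$$

Every $f\in\mathcal F_n$ is a combination of the $e_{Rl}$ with a unit coefficient vector.

**Case (a).** Given $X_i$, the variable $\langle u_i,e_{Rl}\rangle_i$ is an average of $N$ iid terms with mean $\langle X_i^*,e_{Rl}\rangle$. By the Cauchy–Schwarz inequality and (A.6),

$$E\gamma_i^2\le\frac1N\sum_{R,l}E\{u_{i1}^2e_{Rl}(\mathbf t_{i1})^2\}\le\frac{C(E\|X^*\|^2+\sigma^2)}{Nh^2}\to0.$$

For $\delta_i$ we use Bernstein's inequality (van der Vaart and Wellner 1996, Lemma 2.2.9) in the following form. If $Z_1,\dots,Z_N$ are iid with $|Z_1|\le b$ and $EZ_1^2\le b$, then for $0<x\le1$,

$$P\Big(\Big|\frac1N\sum_jZ_j-EZ_1\Big|>x\Big)\le2e^{-Nx^2/(4b)}.$$

It applies to each product $e_{Rl}e_{Rl'}$ with $b=Ch^{-2}$. The discrete Gram matrix of the $e_{Rl}$ is block diagonal with blocks of size $p$, and $\delta_i$ is at most its operator-norm distance from the identity. A union bound gives

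$$P(\delta_i>px)\le2p^2h^{-2}\exp(-Nh^2x^2/C)\to0.$$

**Case (b).** Let $\bar f$ be constant on each pixel, equal to the value of $f$ at its center. Then $\langle f,g\rangle_i=\langle\bar f,\bar g\rangle$. For $f\in\mathcal F_n$, continuity and (A.6) give, on a pixel $A$,

$$|f-\bar f|^2\le\frac{C}{Nh^2}\sum_{R:\,R\cap A\ne\emptyset}\frac1{|R|}\int_Rf^2 .$$

Eventually the pixel side is at most $h$, so the pixels meeting $R$ have total area at most $9|R|$. Integration yields $\|f-\bar f\|\le\omega:=C(Nh^2)^{-1/2}\to0$. Consequently $\delta_i\le\omega(2+\omega)$, and

$$\gamma_i\le(1+\omega)\|\bar X_i^*-X_i^*\|+\omega\|X_i^*\|+\Big(\sum_{R,l}\langle\epsilon_i,e_{Rl}\rangle_i^2\Big)^{1/2}.$$

Uniform continuity of $K$ gives $E\|\bar X_i^*-X_i^*\|^2\to0$. By (A.6), the last term has second moment at most $C\sigma^2/(Nh^2)$. Thus $\gamma_i=o_P(1)$. Moreover,

$$\|u_i\|_i^2\le3\big(\|X_i^*\|^2+\|\bar X_i^*-X_i^*\|^2+\|\epsilon_i\|_i^2\big),$$

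and each term on the right is uniformly integrable. This completes the proof for the spline estimator.

**Case (c).** Given $X_i$, the pairs $Z_j=(\mathbf t_{ij},u_{ij})$ are iid. Let $\mathcal H$ consist of the functions $f(\mathbf t)g(\mathbf t)$ and $uf(\mathbf t)$, with $f,g\in\mathcal F$. At $Z_j$ they are bounded in absolute value by the integrable variable $H_j=B(\mathbf t_{ij})\{B(\mathbf t_{ij})+|u_{ij}|\}$.

The symmetrization inequality (van der Vaart and Wellner 1996, Lemma 2.3.1) states that, for iid $Z_j$ and independent fair signs $\varsigma_j$,

$$E\sup_{\chi\in\mathcal H}\Big|\frac1N\sum_j\chi(Z_j)-E\chi(Z_1)\Big|\le2E\sup_{\chi\in\mathcal H}\Big|\frac1N\sum_j\varsigma_j\chi(Z_j)\Big|.$$

We apply it conditionally on $X_i$. By the Cauchy–Schwarz inequality, the cover of $\mathcal F$ supplies at most $V(x)^2+V(x)$ members of $\mathcal H$ that approximate every member within $2x\|B\|_i(\|B\|_i+\|u_i\|_i)$ in mean absolute value over the sample. Given the data, the signed average of each has expected absolute value at most $N^{-1}(\sum_jH_j^2)^{1/2}$. Truncating the $H_j$ at $v$, we obtain

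$$E\max(\delta_i,\gamma_i)\le4x\|B\|\big\{\|B\|+(Eu_{i1}^2)^{1/2}\big\}+2\{V(x)^2+V(x)\}\big(vN^{-1/2}+E[H_1\mathbf 1\{H_1>v\}]\big).$$

Take $v=N^{1/4}$, let $N\to\infty$, and then let $x\to0$. $\square$

### A.4. Proof of Theorem 3

Direct integration gives $\int\phi=0$, $\int\phi^2=1$ and $\kappa:=\int\phi^3=2\sqrt5/7$. Thus $\psi_1^0=1$, $\lambda_1=4$ and $\lambda_2=1$.

Put $f_\theta=(1+\theta\phi)/\sqrt{1+\theta^2}$, $a=\langle\phi,1\rangle_i$ and $b=\|\phi\|_i^2$. For small $|\theta|$, the law of large numbers gives $c_n-L_n(f_\theta)\to G(\theta)$ in probability, where

$$G(\theta)=E\frac{\langle u_i,f_\theta\rangle_i^2}{\|f_\theta\|_i^2}=\frac{\sigma^2}N+E\,\frac{4(1+\theta a)^2+(a+\theta b)^2}{1+2\theta a+\theta^2b}.$$

Since $a$ and $b$ are bounded, we may differentiate under the expectation. This gives $G'(0)=2E\{a(b-a^2)\}$.

In case 1, $E(ab)=\kappa/N$ and $Ea^3=\kappa/N^2$, so $G'(0)=2\kappa(N-1)/N^2\ne0$. In case 2, $a=-\sqrt5/(2N)$. Also $b>a^2$, because a nonconstant quadratic cannot take the same value at three points. So again $G'(0)\ne0$.

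Fix a small $\theta$ with $\Gamma:=G(\theta)-G(0)>0$. By (1),

$$L_n(1)-L_n(\widehat\psi_1)\ge\Gamma-o_P(1). \tag{A.7}$$

Let $f=\pm\widehat\psi_1$, with the sign chosen so that $\|f-1\|=d(\widehat\psi_1,1)$. On image $i$, the projections onto the lines spanned by $f$ and by $1$ differ in operator norm by the sine of the angle between them. Since $\|1\|_i=1$, this is at most $\|f-1\|_i$. The same bound holds if $f$ vanishes at all points of the image. If $U$ bounds the $|u_{ij}|$, it follows that

$$L_n(1)-L_n(\widehat\psi_1)\le U^2\Big(\frac1n\sum_i\|f-1\|_i^2\Big)^{1/2}. \tag{A.8}$$

In case 1, apply the conclusion of Lemma 1 for $\delta_i$, which involves only the design, to the $nN$ pooled points. It shows that the average in (A.8) is $\|f-1\|^2+o_P(1)$. In case 2, that average is at most a constant times $\|f-1\|^2$, because all norms on a fixed finite-dimensional space are equivalent. In both cases, (A.7) and (A.8) bound $d(\widehat\psi_1,1)$ below by a positive constant with probability tending to one. $\square$
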